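\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{Rem}[thm]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ep}[1]{\langle #1\rangle}
\newcommand{\ot}{\otimes}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CE}{\mathcal E}
\newcommand{\CN}{\mathcal N}
\newcommand{\CP}{\mathcal P}
\newcommand{\HH}{\mathbf H}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bs}{\mathbf s}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\hgt}{ht}

\begin{document}

\title{Quantum Capacity Created by Discrete Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

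\begin{abstract}
Bu, Gu, and Jaffe proved that their convolution of qudit channels never lowers the channel entropy, and asked whether other notions of entropy behave in the same way. We show that the corresponding inequalities for quantum capacity and minimal output entropy are false. Let the local dimension $d$ be an odd prime, and let the parameter matrix of the convolution be invertible with no zero entry. The convolution has a transmissivity $a\in\Z_d$, whose ``height'' $h$ is the size of the smallest fraction that represents it. For $a\ne-1$, the largest quantum capacity obtained by convolving an entanglement-breaking $n$-qudit channel with the identity is positive and equals $(\frac12-\Theta(1/\log h))\,n\log d$. For $a=-1$ it is zero. We also prove that the largest quantum capacity of a convolutional channel, over all environment states, has order $n\log d$, and is asymptotic to $\frac12n\log d$ exactly when the height tends to infinity. The examples come from arithmetic progressions, and the upper bounds from a quantum inequality for sums of dilates.
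\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
A beam splitter for continuous-variable (CV) systems has a real transmissivity. For discrete-variable (DV) systems with prime local dimension $d$, the transmissivity is an element of $\Z_d$, which has no evident size. We show that its arithmetic size governs how much quantum information the DV beam splitter can carry.

In classical probability, adding an independent random variable cannot lower entropy. Bu, Gu, and Jaffe \cite{BGJ} introduced a convolution $\boxtimes$ for DV states and channels, and established quantum versions of this fact. For a positive parameter matrix they proved
\begin{equation}\label{eq:BGJ}
H(\Lambda\boxtimes\Gamma)\ge\max\{H(\Lambda),H(\Gamma)\}\;.
\end{equation}
Here $H(\Lambda)$ is the channel entropy of Gour and Wilde \cite{GW}, the least conditional entropy $H(B|R)$ of the output given a reference system. The third open problem in \cite{BGJ} asks whether such inequalities hold for other definitions of channel entropy. Two natural candidates are the minimal output entropy, and $n\log d-Q(\Lambda)$, where $Q$ is the quantum capacity.

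Inequality \eqref{eq:BGJ} does restrict $Q$. The coherent information is at most half of $I(R:B)=H(B)-H(B|R)$, and the channel entropy is additive \cite{GW}. Hence
\begin{equation}\label{eq:half}
Q(\Lambda)\le\tfrac12\bigl(n\log d-H(\Lambda)\bigr)\;.
\end{equation}
An entanglement-breaking channel $\Lambda$ has $H(\Lambda)\ge0$, so $Q(\Lambda\boxtimes\Gamma)\le\frac12n\log d$ for every $\Gamma$. A version of \eqref{eq:BGJ} for the quantum capacity would replace the constant $\frac12$ by $0$. We show that the constant cannot be lowered uniformly over convolutions, even if $\Gamma$ is the identity. In that case we also find the order of the correction term for each convolution.

Earlier work on capacities concerns the convolutional channel $\CE_\sigma(\rho)=\rho\boxtimes\sigma$. For the discrete beam splitter, Bu and Jaffe \cite{BJ} showed that stabilizer environments give $Q=0$. They found magic environments with $Q\ge cn$, where $c$ is independent of $d$, and asked which environments maximize $Q$. Xiong \cite{Xiong} organized the couplings by a cross-ratio, and Luo and Xiong \cite{LX} studied the Hadamard coupling. Xiong, Kim, Zhao, and Fei \cite{XKZF} determined which pure environments give $Q>0$. Here we estimate the maximum of $Q$.

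A second line of work concerns sumset inequalities. Goodarzi \cite{Goodarzi} proved the convolutional strong subadditivity conjectured in \cite{Ruzsa}, and Wang et al.\ \cite{WYW} studied the Ruzsa divergence of channels. Our upper bounds need a quantum form of Bukh's theorem on sums of dilates \cite{Bukh}.

\subsection{Main Results}
Throughout, $d$ is an odd prime and the parameter matrix $G$ is positive and invertible. Its transmissivity $a$, its cross-ratio $r$, and the height $\hgt$ are given in Definition~\ref{def:height}. The discrete beam splitter $\boxtimes_{s,t}$ has $a=s^2$. The heights of $a$ and $r$ agree within a factor of $2$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
Channel & Height $h\ge2$ & Lower bound & Upper bound\\ \hline
$\Lambda\boxtimes\id$, $\Lambda$ entanglement breaking & $\hgt(a)$ & $\frac12-\frac{12}{\log h}$ & $\frac12-\frac1{146\log h}$\\ \hline
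$\CE_\sigma$, $\sigma$ any state & $\hgt(r)$ & $\frac12-\frac4{\log h}$ & $\frac12-(2h)^{-56}$\\ \hline
\end{tabular}
\vskip5pt
\caption{Bounds on the supremum of $Q/(n\log d)$, valid for every $n\ge1$.}
\end{table}

\begin{enumerate}[(1)]
\item Convolution with the identity can turn an entanglement-breaking channel into one of positive quantum capacity, if and only if $a\ne-1$. Theorem~\ref{thm:main} shows that the largest capacity is then $(\frac12-\Theta(1/\log\hgt(a)))\,n\log d$, and at least a universal constant times $n\log d$.

\item For all but $2\sqrt d$ values of $a$, one qudit gives capacity at least $\frac12\log d-24$. For these values, no upper bound on $Q$ that is monotone under convolution improves \eqref{eq:half} by more than $24$ qubits, in the worst case over one-qudit entanglement-breaking channels. This is Corollary~\ref{cor:best}.

\item The largest quantum capacity of $\CE_\sigma$ has order $n\log d$ for every $G$. It is asymptotic to $\frac12n\log d$ if and only if $\hgt(r)\to\infty$; see Theorem~\ref{thm:env}. Proposition~\ref{prop:comb} shows that here the correction can be polynomially small in the height.

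\item The minimal output entropy also violates \eqref{eq:BGJ}. For all but $2\sqrt d$ values of $a$, convolution with the identity can lower it from at least $\frac12\log d-6$ to at most $54$. This is Theorem~\ref{thm:moe}.
\end{enumerate}

\begin{Rem}
We have not optimized the numerical constants. Our counterexamples convolve two different channels. They do not decide whether the second law for repeated self-convolution in \cite{BGJ} extends to these quantities.
\end{Rem}

\section{Preliminaries}
Logarithms have base $2$. We write $L=n\log d$ and $[m]=\{0,\dots,m-1\}$. Let $\chi(k)=e^{2\pi ik/d}$. For $p,q,j\in\Z_d^n$ put
\[
X^q\ket j=\ket{j+q}\;,\quad Z^p\ket j=\chi(p\cdot j)\ket j\;,\quad w(p,q)=\chi(-2^{-1}p\cdot q)Z^pX^q\;.
\]
On $V^n=\Z_d^n\times\Z_d^n$, with $[(p,q),(p',q')]=p\cdot q'-q\cdot p'$, these Weyl operators obey $w(x)w(y)=\chi(2^{-1}[x,y])w(x+y)$. For a unit vector $\psi$, write $\ep{O}_\psi=\bra\psi O\ket\psi$ and $\psi'(y)=\overline{\psi(-y)}$. Complex conjugation sends $w(p,q)$ to $w(-p,q)$, and reflection sends it to $w(-p,-q)$. Therefore
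\begin{equation}\label{eq:prime}
\ep{w(p,-q)}_{\psi'}=\overline{\ep{w(p,q)}_\psi}\;.
\end{equation}

A \emph{Pauli channel} is a map $\Lambda(\rho)=\sum_u\mu(u)w(u)\rho w(u)^\dag$, with $\mu$ a probability distribution on $V^n$. It satisfies $\Lambda^\dag(w(x))=\lambda(x)w(x)$, where the \emph{multiplier} $\lambda(x)=\sum_u\mu(u)\chi([x,u])$ is the Fourier transform of $\mu$.

For a channel with output $B$ and environment $E$, the coherent information is $I_c(\rho,\Lambda)=H(B)-H(E)$. We use the following standard facts \cite{Watrous}. The quantum capacity is
\[
Q(\Lambda)=\sup_{l\ge1}\frac1l\max_\rho I_c(\rho,\Lambda^{\ot l})\;.
\]
The coherent information is convex in $\Lambda$, does not increase when the output is processed, and is at most $H(\rho)$. If $R$ purifies the input, the last fact gives
\begin{equation}\label{eq:mutual}
2I_c\le H(\rho)+H(B)-H(E)=I(R:B)\;.
\end{equation}
The minimal output entropy is $H_{\min}(\Lambda)=\min_\rho H(\Lambda(\rho))$. A Pauli channel has classical capacity $C(\Lambda)=L-\inf_l\frac1lH_{\min}(\Lambda^{\ot l})$.

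A channel is \emph{entanglement breaking} if and only if it has rank-one Kraus operators \cite{HSR}, that is,
\begin{equation}\label{eq:EB}
\Lambda(\rho)=d^n\sum_ip_i\bra{\psi_i}\rho\ket{\psi_i}\,\proj{\phi_i}
\end{equation}
with unit vectors $\psi_i,\phi_i$ and weights $p_i\ge0$. Taking the trace of $\Lambda(I)$ gives $\sum_ip_i=1$. These channels have $Q=0$ and are closed under tensor products.

\begin{Def}[\bf Convolution \cite{BGJ}]
Let $G=(g_{ij})_{i,j\in\{0,1\}}$ be an invertible matrix over $\Z_d$ that is \emph{positive}, meaning that no entry is zero. Put $N=(\det G)^{-1}$. The channel $\CE$ from $2n$ to $n$ qudits is determined by
\[
\CE^\dag(w(p,q))=w(Ng_{11}p,g_{00}q)\ot w(-Ng_{10}p,g_{01}q)\;.
\]
The convolutional channel and the convolution of two channels are
\[
\CE_\sigma(\rho)=\CE(\rho\ot\sigma)\;,\qquad\Lambda\boxtimes\Gamma=d^{-n}\,\CE\circ(\Lambda\ot\Gamma)\circ\CE^\dag\;.
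\]
\end{Def}

\begin{Def}[\bf Transmissivity and height]\label{def:height}
The transmissivity of $G$ is $a=Ng_{00}g_{11}$. We put $b=1-a=-Ng_{01}g_{10}$, and call $r=-a/b$ the cross-ratio. The height of a nonzero $c\in\Z_d$ is
\[
\hgt(c)=\min\{\max(|u|,|v|):u,v\in\Z,\ d\nmid v,\ u\equiv cv\bmod d\}\;.
\]
\end{Def}

As $G$ varies, $a$ and $r$ range over $\Z_d\setminus\{0,1\}$. The facts that we need about heights are in Lemma~\ref{lem:height}.

The relabeling $\ket j\mapsto\ket{cj}$ conjugates $w(p,q)$ to $w(p/c,cq)$. Apply it to the two inputs of $\CE$, with $c=Ng_{11}$ and $c=-Ng_{10}$. This replaces $\Lambda$, $\Gamma$, and $\sigma$ by unitary conjugates, which affects none of our theorems. We may therefore assume that
\begin{equation}\label{eq:normal}
\CE^\dag(w(p,q))=w(p,aq)\ot w(p,bq)\;.
\end{equation}
Equivalently, $\CE(\cdot)=\Tr_2[U(\cdot)U^\dag]$, where
\[
U\ket{i,j}=\ket{i+j,\,aj-bi}\;,\qquad U^\dag\ket{x,e}=\ket{ax-e,\,bx+e}\;.
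\]

\begin{Rem}[\bf Regularization]\label{rem:reg}
One has $(\Lambda\boxtimes\Gamma)^{\ot l}=\Lambda^{\ot l}\boxtimes\Gamma^{\ot l}$ and $\CE_\sigma^{\ot l}=\CE_{\sigma^{\ot l}}$. So a bound $I_c\le\beta L$ that holds on one of our classes of channels for all $n$ gives $Q\le\beta L$. For lower bounds it is enough to treat $n=1$ and take tensor powers.
\end{Rem}

\section{Convolution with an entanglement-breaking channel}
We reduce the problem to two explicit families of channels.

\begin{Def}[\bf Elementary channels]
Let $\psi,\phi$ be unit vectors on $n$ qudits, $c\in\Z_d\setminus\{0,1\}$, and $t\in\Z_d\setminus\{0\}$. The channels $\CN_{c,\psi}$ and $\CP^t_{\psi,\phi}$ are given, respectively, by the isometries
\begin{align}
\ket x&\mapsto\sum_y\psi(y)\,\ket{x+y}_B\ket{x/c+y}_E\;,\label{eq:N}\\
\ket x&\mapsto\sum_{y,z}\overline{\psi(y)}\phi(z)\,\ket{x-y+z}_B\ket{tx-y,\,tx-z}_E\;.\label{eq:P}
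\end{align}
\end{Def}

Each isometry appends ancillas and applies an invertible linear map to the basis labels. Comparing \eqref{eq:N} with $U$ shows that $\CE_\psi=\CN_{r,\psi}$. In \eqref{eq:N}, shifting $(x,y)$ by $(cq,-q)$ fixes $E$ and shifts $B$ by $(c-1)q$. Shifting by $(cq,-cq)$ fixes $B$ and shifts $E$ by $(1-c)q$. So the output Weyl operators pull back as
\begin{equation}\label{eq:pull}
\begin{split}
w(p,(c-1)q)_B&\mapsto w(p,cq)\ot w(p,-q)\;,\\
w(cp,(1-c)q)_E&\mapsto w(p,cq)\ot w(cp,-cq)\;.
\end{split}
\end{equation}

\begin{lem}\label{lem:P}
The channel $\CP^t_{\psi,\phi}$ is a Pauli channel with multiplier
\begin{equation}\label{eq:mult}
\lambda(p,q)=\overline{\ep{w(p,tq)}_\psi}\,\ep{w(p,tq)}_\phi\;.
\end{equation}
It is entanglement breaking for $t=\pm1$, and $\CP^t_{\psi,\phi}\boxtimes\id=\CP^{at}_{\psi,\phi}$.
\end{lem}
\begin{proof}
In \eqref{eq:P}, the operator $w(p,q)_B$ pulls back to $w(p,q)\ot w(-p,tq)\ot w(p,tq)$. This gives \eqref{eq:mult}. The operators $w(-p,tq)\ot w(p,tq)$ form a representation of the abelian group $V^n$, so $\lambda$ is the Fourier transform of a probability distribution.

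Put $\psi_u=w(u)\psi$ and $\phi_u=w(u)\phi$, and consider the map
\[
\rho\mapsto d^{-n}\sum_u\bra{\psi_u}\rho\ket{\psi_u}\,\proj{\phi_u}\;.
\]
Its adjoint sends $w(x)$ to
\[
\ep{w(x)}_\phi\,d^{-n}\sum_u\chi([x,u])\proj{\psi_u}=\ep{w(x)}_\phi\,\overline{\ep{w(x)}_\psi}\,w(x)\;,
\]
as one sees by expanding $\proj\psi$ in Weyl operators. So this map is $\CP^1_{\psi,\phi}$, and it is entanglement breaking. By \eqref{eq:prime}, $\CP^{-1}_{\psi,\phi}=\CP^1_{\phi',\psi'}$.

Finally, let $\Lambda$ have multiplier $\lambda(p,q)$. By \eqref{eq:normal} and $\CE\circ\CE^\dag=d^n\,\id$, the channel $\Lambda\boxtimes\id$ has multiplier $\lambda(p,aq)$.
\end{proof}

\begin{prop}[\bf Factorization]\label{prop:factor}
Let $\Lambda$ have the form \eqref{eq:EB}. For every $n$-qudit channel $\Gamma$,
\[
\Lambda\boxtimes\Gamma=\sum_ip_i\;\CN_{1/r,\phi_i}\circ\Gamma\circ\CN_{1/a,\psi_i'}\;.
\]
Moreover, $\CN_{1/r,\phi}\circ\CN_{1/a,\psi'}=\CP^a_{\psi,\phi}$.
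\end{prop}
\begin{proof}
We have $\CE^\dag(\rho)=\sum_eU^\dag(\rho\ot\proj e)U$. Contracting the first factor with $\psi$ gives the Kraus operators $\ket x\mapsto\overline{\psi(ax-e)}\ket{bx+e}$. With $e=ax+y$, these are the Kraus operators of $\CN_{1/a,\psi'}$. The factors $d^n$ and $d^{-n}$ cancel. After $\Gamma$ acts, what remains is $\tau\mapsto\CE(\proj\phi\ot\tau)$. Since $U\ket{z,x}=\ket{x+z,-b(rx+z)}$, this map is $\CN_{1/r,\phi}$.

By \eqref{eq:pull}, the adjoint of $\CN_{1/r,\phi}$ sends $w(p,q)$ to $\ep{w(p,aq)}_\phi\,w(p,bq)$. The adjoint of $\CN_{1/a,\psi'}$ sends $w(p,bq)$ to $\ep{w(p,-aq)}_{\psi'}\,w(p,q)$. Now use \eqref{eq:prime} and \eqref{eq:mult}.
\end{proof}

\section{Entropy inequalities for linear forms}
In this section we attach an entropy to any family of linear combinations of independent states. The construction extends Goodarzi's submodularity \cite{Goodarzi} from subsets of the inputs to subspaces of linear forms. We need this because one input will occur with several different coefficients.

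Consider $M$ blocks of $n$ qudits in a product state $\Omega=\rho_1\ot\cdots\ot\rho_M$. Give block $i$ a nonzero \emph{weight} $t_i\in\Z_d$, and put $w_t(p,q)=w(p,tq)$. A \emph{form} is a vector $v\in\Z_d^M$, regarded as a linear combination of the blocks. Forms are \emph{independent} if their supports are disjoint. A \emph{copy} of a form has the same coefficients on new blocks with the same states and weights.

\begin{Def}[\bf Entropy of linear forms]
For a subspace $W\subseteq\Z_d^M$, let $\mathcal A_W$ be the span of the operators $\bigotimes_iw_{t_i}(x_i)$ with $(x_1,\dots,x_M)\in W\ot V^n$. Let $E_W$ be the Hilbert--Schmidt projection onto $\mathcal A_W$. Put
\[
\HH(W)=H(E_W\Omega)+(2\dim W-M)L\;.
\]
The entropy of a list of forms is the entropy of their span.
\end{Def}

\begin{lem}[\bf Basic properties]\label{lem:forms}
\leavevmode
\begin{enumerate}[(1)]
\item $\HH(W+W')+\HH(W\cap W')\le\HH(W)+\HH(W')$.
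\item $\HH(0)=0$, and $\HH(W)\le\HH(W')$ if $W\subseteq W'$.
\item Unused blocks do not affect $\HH$, and $\HH$ is additive over subspaces with disjoint supports.
\item Let $v\ne0$, $t=\sum_it_iv_i^2$, and $w_v(x)=\bigotimes_iw_{t_i}(v_ix)$. If $t\ne0$, the $w_v(x)$ generate an $n$-qudit subsystem, and $\HH(v)-L$ is its entropy. If $t=0$, then $\HH(v)$ is the Shannon entropy of the distribution on $V^n$ with Fourier transform $\Tr[\Omega w_v(x)]$. In both cases $\HH(v)\le2L$.
\end{enumerate}
\end{lem}
\begin{proof}
The map $E_W$ is the average of the conjugations by those Weyl operators that commute with $\mathcal A_W$. So it is a channel, and $D(\tau\|E_W\tau)=H(E_W\tau)-H(\tau)$ for every state $\tau$. Also $E_WE_{W'}=E_{W\cap W'}$. Monotonicity of relative entropy under $E_{W'}$ gives
\[
D(E_{W+W'}\Omega\,\|\,E_W\Omega)\ge D(E_{W'}\Omega\,\|\,E_{W\cap W'}\Omega)\;,
\]
which is (1), because the dimension terms cancel.

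If $W$ has codimension $k$ in $W'$, then $E_W\Omega$ is an average of $d^{2nk}$ unitary conjugates of $E_{W'}\Omega$. So $H(E_W\Omega)\le H(E_{W'}\Omega)+2kL$. The state $E_0\Omega$ is maximally mixed, and (2) follows. For subspaces on complementary sets of blocks, both the projection and $\Omega$ factorize. This gives (3).

For (4), note that $w_v(x)w_v(y)=\chi(2^{-1}t[x,y])w_v(x+y)$. If $t\ne0$, these operators generate a full matrix algebra of size $d^n$. Then $E_{\Z_dv}\Omega$ is the state of that subsystem, tensored with a maximally mixed state on $(M-1)n$ qudits. If $t=0$, the operators commute and are traceless for $x\ne0$. They then have $d^{2n}$ joint eigenspaces, each of dimension $d^{(M-2)n}$, and $E_{\Z_dv}\Omega$ is a multiple of the identity on each.
\end{proof}

For independent forms $\bx,\by,\bz$ we obtain
\begin{align}
\HH(\bx)&\le\HH(\bx+\by)\;,\label{eq:mono}\\
\HH(\bx+\by+\bz)&\le\HH(\bx+\by)+\HH(\by+\bz)-\HH(\by)\;.\label{eq:KV}
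\end{align}
The first follows from $\HH(\bx)+\HH(\by)=\HH(\bx+\by,\by)\le\HH(\bx+\by)+\HH(\by)$. For the second, apply (1) to the spans of $\{\bx+\by,\bz\}$ and $\{\bx,\by+\bz\}$, and use (2) and (3). These are forms of the entropy inequality for states in \cite{BGJ} and of the convolutional strong subadditivity in \cite{Goodarzi}.

The proof of the next proposition follows the classical entropy argument for sums of dilates; see Gowers, Green, Manners, and Tao \cite{GGMT}.

\begin{prop}[\bf Quantum sums of dilates]\label{prop:dilate}
Let $\by_1,\by_2$ be independent copies of a form $\by$, and put $f_\by(c)=\HH(\by_1+c\by_2)-\HH(\by)$. For every $c\ne0$,
\[
f_\by(c)\le(4+14\log\hgt(c))\,f_\by(1)\;.
\]
\end{prop}
\begin{proof}
Write $f=f_\by$ and $\delta=f(1)$, and take a third copy $\by_3$. Exchanging the copies gives $f(1/c)=f(c)$. Applying \eqref{eq:mono} and \eqref{eq:KV} to $\by_1+c\by_2+cc'\by_3$ gives $f(cc')\le f(c)+f(c')$ for nonzero $c,c'$.

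Let $v,v'$ be linear combinations of the three copies in which $\by_3$ has coefficients $1$ and $-1$. The spans of $\{v,v'\}$ and $\{\by_1,\by_2\}$ both contain $v+v'$, and their sum contains all three copies. Lemma~\ref{lem:forms} therefore gives
\[
\HH(v+v')\le\HH(v)+\HH(v')-\HH(\by)\;.
\]
The choice $v=\by_1+\by_3$, $v'=-\by_2-\by_3$ yields $f(-1)\le2\delta$. The choice $v=c\by_2+\by_3$, $v'=\by_1+\by_2-\by_3$, together with \eqref{eq:KV}, yields
\[
f(c+1)\le f(c)+f(1)+f(-1)\le f(c)+3\delta\;.
\]
Thus $f(2)\le4\delta$, and both $f(2u)$ and $f(2u+1)$ are at most $f(u)+7\delta$. By induction, $f(u)\le(1+7\log u)\delta$ for integers $1\le u<d$. Finally write $c=\pm u/u'$ with $1\le u,u'\le\hgt(c)$, and use $f(c)\le f(-1)+f(u)+f(u')$.
\end{proof}

To apply this to $\CN_{c,\psi}$ with input $\rho$, let $\bx$ be a block with state $\rho$ and weight $c$. Let $\by$ be a block with state $\psi$ and weight $-1$. By \eqref{eq:pull} and Lemma~\ref{lem:forms}(4),
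\begin{equation}\label{eq:dict}
\begin{aligned}
\HH(\bx)&=L+H(\rho)\;,&\HH(\by)&=L\;,\\
\HH(\bx+\by)&=L+H(B)\;,\qquad&\HH(\bx+c\by)&=L+H(E)\;.
\end{aligned}
\end{equation}

\section{Quantum capacity under convolution of channels}

\begin{thm}[\bf Capacity created by the identity]\label{thm:main}
There is a universal constant $\gamma>0$ with the following property. Let $d$ be an odd prime, $G$ be positive and invertible, and $n\ge1$.
\begin{enumerate}[(1)]
\item If $a=-1$, then $\Lambda\boxtimes\id$ is entanglement breaking whenever $\Lambda$ is.
\item If $a\ne-1$, then $h=\hgt(a)\ge2$, and
\[
\max\Bigl\{\gamma,\ \frac12-\frac{12}{\log h}\Bigr\}\le\sup_\Lambda\frac{Q(\Lambda\boxtimes\id)}{n\log d}\le\frac12-\frac1{146\log h}\;.
\]
The supremum is over entanglement-breaking $n$-qudit channels. The lower bound holds already for Pauli channels.
\end{enumerate}
\end{thm}

For $d=3$ only the first case occurs. Exchanging the two factors replaces $a$ by $1-a$. So for every $d\ge5$ and every positive invertible $G$, the inequality $Q(\Lambda\boxtimes\Gamma)\le\min\{Q(\Lambda),Q(\Gamma)\}$ is false.

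By Proposition~\ref{prop:factor}, $\Lambda\boxtimes\id$ is a mixture of channels $\CP^a_{\psi,\phi}$. Part (1) then follows from Lemma~\ref{lem:P}. Conversely, each $\CP^a_{\psi,\phi}$ equals $\CP^1_{\psi,\phi}\boxtimes\id$. By convexity and Remark~\ref{rem:reg}, part (2) is therefore a statement about the coherent information of $\CP^a_{\psi,\phi}$. We prove it in the next three subsections.

\subsection{The upper bound}
We bound the coherent information twice. One bound is good when the noise has large entropy, and the other when it has small entropy.

Fix an input $\rho$ and write $I_c=I_c(\rho,\CP^a_{\psi,\phi})$. Put $c=1/a$. Let $\bx,\by,\bz$ be blocks with states $\rho,\psi',\phi$ and weights $c,-1,1$. The form $\by+\bz$ falls under the case $t=0$ of Lemma~\ref{lem:forms}(4). By \eqref{eq:prime}, its Fourier transform is the multiplier of $\CP^a_{\psi,\phi}$, up to rescaling $q$. So the noise distribution $\mu$ of this channel has entropy $\HH(\by+\bz)$. Write this entropy as $L+\kappa$.

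Let $\tau_{RB}$ be the output on a purification of $\rho$. Uniform noise would give the output $\tau_R\ot I/d^n$. By \eqref{eq:mutual} and monotonicity of relative entropy,
\begin{equation}\label{eq:first}
2I_c\le I(R:B)\le D(\tau_{RB}\|\tau_R\ot I/d^n)\le2L-H(\mu)=L-\kappa\;.
\end{equation}

Next, $\CP^a_{\psi,\phi}$ is obtained by processing the output of $\CN_{c,\psi'}$. Using \eqref{eq:dict}, \eqref{eq:mono}, and \eqref{eq:KV} in turn,
\[
I_c\le\HH(\bx+\by_1)-\HH(\bx+c\by_2)\le\HH(\bx+c\by_2+\by_1)-\HH(\bx+c\by_2)\le f_\by(c)\;.
\]
Since $\HH(\by)=\HH(\bz)=L$, the same two inequalities give
\[
f_\by(1)\le\HH(\by_1+\bz+\by_2)-L\le2\kappa\;.
\]
As $\hgt(c)=h\ge2$, Proposition~\ref{prop:dilate} shows that $I_c\le36\kappa\log h$. Eliminating $\kappa$ with \eqref{eq:first},
\[
\frac{I_c}L\le\frac{36\log h}{72\log h+1}\le\frac12-\frac1{146\log h}\;.
\]

\subsection{Packing several copies into one qudit}
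From now on $n=1$. We use the product-and-projection device of additive combinatorics \cite{TV}.

An \emph{experiment} is one of the isometries \eqref{eq:N}, \eqref{eq:P} together with an input state $\rho$. Its registers are the input, the ancillas, $B$, and the qudits of $E$. We say that it is \emph{carried by} $F\subseteq\Z_d$ if any two basis labels that have nonzero probability in the same register differ by an element of $F$.

\begin{lem}[\bf Packing]\label{lem:pack}
Let $0\in F$ and $|F|^k\le d$. There is a linear map $\pi:\Z_d^k\to\Z_d$ with no zero on $F^k\setminus\{0\}$. For any experiment carried by $F$, the relabeling $\ket x\mapsto\ket{\pi(x)}$ sends $\rho^{\ot k}$, $\psi^{\ot k}$, and $\phi^{\ot k}$ to one-qudit states. They define an experiment with the same parameter, in which $H(B)$ and $H(E)$ are multiplied by $k$.
\end{lem}
\begin{proof}
A uniformly random linear map vanishes on a given nonzero vector with probability $1/d$. There are fewer than $d$ vectors to avoid, so $\pi$ exists. In the $k$-th tensor power of the experiment, $\pi$ is injective on the labels that occur in each register. It thus acts as an isometry on each register. Being linear, it commutes with the maps of labels in \eqref{eq:N} and \eqref{eq:P}.
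\end{proof}

We apply the lemma to the sets
\[
F_{c,m}=\{ci+l:\ i,l\in\Z,\ |i|\le m-1,\ |l|\le3(m-1)\}\;,\qquad|F_{c,m}|\le12m^2\;,
\]
in two ways.

\emph{Short intervals.} An experiment carried by $F_{c,2}$ can be packed $\max\{1,\lfloor\frac16\log d\rfloor\}$ times. This number is at least $\frac1{12}\log d$.

\emph{Long intervals.} For $h=\hgt(c)\ge2$, put
\begin{equation}\label{eq:km}
k=\Bigl\lceil\frac{\log d}{2\log h}\Bigr\rceil\;,\qquad m=\bigl\lfloor d^{1/(2k)}/4\bigr\rfloor\;.
\end{equation}
Since $h\le\sqrt d$, we have $k\le\log d/\log h$. If $m=0$, then $\frac12\log d<2k$, and every bound that we derive from \eqref{eq:km} is trivial. So assume $m\ge1$. Then
\begin{equation}\label{eq:km2}
|F_{c,m}|^k\le d\;,\qquad k\log m\ge\tfrac12\log d-3k\;.
\end{equation}
Also $m\le h/4$, so by the definition of height,
\begin{equation}\label{eq:inj}
(j,s)\mapsto cj+s\quad\text{is injective on }[m]\times([m]-[m])\;.
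\end{equation}

\subsection{The lower bounds}
Put $c=1/a$. Send $\ket{cJ}$ through $\CP^a_{\psi,\phi}$, where $J$ is a classical random variable. Let $S$ be independent of $J$ and distributed as $z-y$, where $y$ and $z$ are independent with laws $|\psi|^2$ and $|\phi|^2$. After relabeling $E$, the isometry \eqref{eq:P} reads
\[
\ket{cj}\mapsto\sum_s\sqrt{\Pr[S=s]}\;\ket{cj+s}_B\ot\bigl(\ket s\ot X^j\ket{\theta_s}\bigr)_E\;,
\]
where $\theta_s$ is the normalization of $\sum_y\overline{\psi(y)}\phi(y+s)\ket{-y}$. Let $\tau_s$ be the average of $X^J\proj{\theta_s}X^{-J}$. Then $H(B)=H(cJ+S)$ and $H(E)=H(S)+\mathbb E\,H(\tau_S)$. Hence
\begin{equation}\label{eq:Ic}
I_c=H(J)-H(J\,|\,cJ+S)-\mathbb E\,H(\tau_S)\;.
\end{equation}
The receiver sees a shift by $cJ$, while the environment sees a shift by $J$. We make the first shift easy to read and the second one hard.

\begin{lem}[\bf Intervals]\label{lem:interval}
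Let $a\ne-1$, and let $k$ be as in \eqref{eq:km}. There are one-qudit $\psi,\phi,\rho$ with $I_c(\rho,\CP^a_{\psi,\phi})\ge\frac12\log d-12k$.
\end{lem}
\begin{proof}
Let $J$ be uniform on $[m]$, and let $\psi=\phi$ be the uniform superposition over $[m]$. By \eqref{eq:inj}, $cJ+S$ determines $J$.

Put $\ell_s=m-|s|$ for $|s|<m$, so that $\Pr[S=s]=\ell_s/m^2$. Each $X^j\theta_s$ is the uniform superposition of $\ell_s$ consecutive integers strictly between $-m$ and $m$. Regard these integers as elements of $\Z_{2m}$. The vectors then have the same distribution in the Fourier basis of $\Z_{2m}$, for all $j$. Measurement in a basis does not lower entropy, so Lemma~\ref{lem:fejer} gives $H(\tau_s)\le\log(2m/\ell_s)+7$. By Jensen's inequality,
\[
\mathbb E\log\frac{2m}{\ell_S}\le\log\frac{2(2m-1)}m\le2\;.
\]
Thus \eqref{eq:Ic} gives $I_c\ge\log m-9$. The experiment is carried by $F_{c,m}$. Pack $k$ copies and use \eqref{eq:km2}.
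\end{proof}

Since $k\le\log d/\log h$, this proves the lower bound $\frac12-12/\log h$. Small heights require a different example.

\begin{lem}[\bf Two levels]\label{lem:two}
There is a universal $I_0>0$ such that, for every $a\ne-1$, some experiment of type $\CP^a$ carried by $F_{c,2}$ has $I_c\ge I_0$.
\end{lem}
\begin{proof}
Here $d\ge5$ and $c\ne0,\pm1$. Take
\[
\psi=\sqrt{5/6}\,\ket0+\sqrt{1/6}\,\ket{-1}\;,\qquad\phi=\sqrt{5/6}\,\ket0+\sqrt{1/6}\,\ket1\;.
\]
Then $S=0,1,2$ with probabilities $\frac{25}{36},\frac{10}{36},\frac1{36}$. Choose $\eta=\pm1$ with $c\eta\ne2$. Let $J=\eta$ with probability $\epsilon$, and $J=0$ otherwise. Write $\Delta=\epsilon\log(1/\epsilon)$, and let $\epsilon\to0$.

The vectors $\theta_0$ and $\theta_2$ are basis vectors, so $H(\tau_0)=H(\tau_2)=H(J)=(1+o(1))\Delta$. The vector $\theta_1=(\ket0+\ket1)/\sqrt2$ has overlap $\frac12$ with $X^\eta\theta_1$. The two nonzero eigenvalues of $\tau_1$ therefore have product $\frac34\epsilon(1-\epsilon)$, and $H(\tau_1)=(\frac34+o(1))\Delta$.

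If $c\eta\ne-2$, then $cJ+S$ determines $J$. If $c\eta=-2$, the only ambiguity is between $(J,S)=(0,0)$ and $(\eta,2)$. These have probabilities $\frac{25}{36}(1-\epsilon)$ and $\frac\epsilon{36}$, so $H(J|cJ+S)=(\frac1{36}+o(1))\Delta$. In both cases \eqref{eq:Ic} gives
\[
I_c\ge\Bigl(\frac{10}{36}\cdot\frac14-\frac1{36}+o(1)\Bigr)\Delta=\Bigl(\frac1{24}+o(1)\Bigr)\Delta\;.
\]
In each of the two cases, $I_c$ is a function of $\epsilon$ alone. So one small $\epsilon$ works for all $d$ and $a$.
\end{proof}

Packing this experiment gives coherent information at least $\frac{I_0}{12}\log d$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Capacity bounds that are monotone under convolution}

\begin{cor}\label{cor:best}
Let $n=1$ and $\hgt(a)\ge d^{1/4}$, which excludes at most $2\sqrt d$ values of $a$. There is an entanglement-breaking Pauli channel $\Lambda_0$ with
\[
Q(\Lambda_0\boxtimes\id)\ge\tfrac12\log d-24\;.
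\]
If a function $\Phi$ satisfies $Q(\Lambda)\le\Phi(\Lambda)$ and $\Phi(\Lambda\boxtimes\id)\le\Phi(\Lambda)$ for all one-qudit channels $\Lambda$, then $\Phi(\Lambda_0)\ge\frac12\log d-24$.
\end{cor}
\begin{proof}
Here $k\le2$ in Lemma~\ref{lem:interval}. The count is in Lemma~\ref{lem:height}. Finally, $\Phi(\Lambda_0)\ge\Phi(\Lambda_0\boxtimes\id)\ge Q(\Lambda_0\boxtimes\id)$.
\end{proof}

By \eqref{eq:BGJ} and \eqref{eq:half}, the function $\Phi=\frac12(\log d-H)$ has both properties. It is at most $\frac12\log d$ on entanglement-breaking channels. In this worst-case sense, the choice of entropy in \cite{BGJ} is optimal up to an additive constant.

\section{Quantum capacity of the convolutional channel}

\begin{thm}[\bf Maximal capacity over environments]\label{thm:env}
There is a universal constant $\gamma'>0$ with the following property. Let $d$ be an odd prime, $G$ be positive and invertible, $n\ge1$, and $h=\hgt(r)$. Then
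\[
\max\Bigl\{\gamma',\ \frac12-\frac4{\log h}\Bigr\}\le\sup_\sigma\frac{Q(\CE_\sigma)}{n\log d}\le\frac12-(2h)^{-56}\;,
\]
where the second entry of the maximum is omitted if $h=1$. In particular, along any sequence of $(d,G,n)$, the ratio tends to $\frac12$ if and only if $h\to\infty$.
\end{thm}
\begin{proof}
\emph{Lower bounds.} Let $n=1$. Send $\ket{rJ}$ through $\CE_\psi=\CN_{r,\psi}$, and let $Y$ be independent of $J$ with law $|\psi|^2$. Both outputs of \eqref{eq:N} are diagonal, so
\[
I_c=H(rJ+Y)-H(J+Y)\;.
\]
For $h\ge2$, let $J$ and $Y$ be uniform on $[m]$, with $k,m$ as in \eqref{eq:km} for $c=r$. By \eqref{eq:inj}, $I_c\ge2\log m-\log(2m)$. Packing $k$ copies gives at least $\frac12\log d-4k$.

For the constant $\gamma'$ we use two levels. If $r\ne-1$, uniform bits $J,Y$ give $I_c=\frac12$, which is the example of \cite{BJ}. If $r=-1$, take bits with $\Pr[J=1]=\Pr[Y=1]=\frac13$. Then
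\[
I_c=H\bigl(\tfrac29,\tfrac59,\tfrac29\bigr)-H\bigl(\tfrac49,\tfrac49,\tfrac19\bigr)=\tfrac19\log\tfrac{4096}{3125}>0\;.
\]
Both experiments are carried by $F_{r,2}$, so they can be packed at least $\frac1{12}\log d$ times.

\emph{Upper bound.} By convexity and Remark~\ref{rem:reg}, it suffices to bound $I_c=I_c(\rho,\CN_{r,\psi})$ for every $n$. Use \eqref{eq:dict} with $c=r$, and put
\[
K=\HH(\bx+r\by)-\HH(\bx)=H(E)-H(\rho)\ge0\;.
\]
By \eqref{eq:mutual}, $2I_c\le L-K$.

The form $\by$ need not have small doubling $f_\by(1)$, so we pass to a sum of copies that does. Let $\bs_j$ be the sum of $2^j$ independent copies of $\by$. Then $L\le\HH(\bs_j)\le2L$ and $f_{\bs_j}(1)=\HH(\bs_{j+1})-\HH(\bs_j)$. Put $T=\lceil16+56\log h\rceil$. Some $j$ with $0\le j<T$ satisfies $f_{\bs_j}(1)\le L/T$. For this $j$, Proposition~\ref{prop:dilate} gives $f_{\bs_j}(r)\le L/4$.

Let $\bs,\bs'$ be independent copies of $\bs_j$. Repeated use of \eqref{eq:KV}, with $\bx$ as the middle term, gives $\HH(\bx+r\bs)\le\HH(\bx)+2^jK$. Hence
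\[
\HH(\bx+\by)\le\HH(\bx+r\bs+\bs')\le\HH(\bx+r\bs)+f_{\bs}(r)\le\HH(\bx)+2^jK+L/4\;.
\]
Thus $I_c\le2^{16}h^{56}K+L/4$. If $K\le2^{-19}h^{-56}L$, this is at most $\frac38L$. Otherwise $2I_c\le L-K$ gives $I_c\le(\frac12-2^{-20}h^{-56})L$. Both bounds imply the stated one.
\end{proof}

\begin{cor}[\bf An arbitrary second factor]
If $\Lambda$ is an entanglement-breaking $n$-qudit channel and $\Gamma$ is any $n$-qudit channel, then
\[
Q(\Lambda\boxtimes\Gamma)\le\bigl(\tfrac12-(2\hgt(a))^{-56}\bigr)\,n\log d\;.
\]
\end{cor}
\begin{proof}
By Proposition~\ref{prop:factor}, convexity, and data processing, the coherent information is at most that of some $\CN_{1/a,\psi}$. Apply the upper bound just proved with $r=1/a$, and then Remark~\ref{rem:reg}.
\end{proof}

The upper bound in Theorem~\ref{thm:env} cannot be given the logarithmic form of Theorem~\ref{thm:main}. The example uses finite versions of the comb states of Gottesman, Kitaev, and Preskill \cite{GKP}. Wang and Jiang \cite{WJ} used such states for CV beam splitters.

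\begin{prop}[\bf A polynomially small correction]\label{prop:comb}
For every sufficiently large prime $d$, there are a cross-ratio $r$ with $\hgt(r)=(1-o(1))\sqrt d$ and a pure one-qudit state $\psi$ such that
\[
Q(\CE_\psi)\ge\bigl(\tfrac12-O(\hgt(r)^{-1/2})\bigr)\log d\;.
\]
\end{prop}
\begin{proof}
Put $m=\lceil d^{1/4}\rceil$, $u=\lfloor\sqrt d\rfloor-m$, and $r=1/u$. Then $u(u+m)\le d$. A congruence $v\equiv uv'$ with $|v|,|v'|<u$ is an equality of integers, which forces $v=v'=0$. So $\hgt(r)=u$.

Take $\psi=u^{-1/2}\sum_{y\in[u]}\ket{uy}$. Encode $j\in[u]$ as $m^{-1/2}\sum_{i\in[m]}\ket{j+ui}$, and let $j$ be maximally entangled with $R$. After rescaling the label of $E$, the output of \eqref{eq:N} is
\[
\ket\Psi=\frac1{u\sqrt m}\sum_{j,y\in[u],\ i\in[m]}\ket j_R\,\ket{j+u(i+y)}_B\,\ket{j+ui+y}_E\;.
\]
All these labels are integers in $[d]$. With $s=i+y$, the last label is $j+s+(u-1)i$. For $l\in[u-1]$ put $\ket{e_l}=m^{-1/2}\sum_{i\in[m]}\ket{l+(u-1)i}$, and define
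\[
\ket{\Psi_0}=\frac1{\sqrt{u(u-1)}}\sum_{j\in[u],\ s\in[u-1]}\ket j_R\,\ket{j+us}_B\,\ket{e_{(j+s)\bmod(u-1)}}_E\;.
\]
For each of the $u-m$ values $m-1\le s\le u-2$, every $i\in[m]$ occurs in $\Psi$. The corresponding comb in $E$ is then the comb in $\Psi_0$, shifted by at most one tooth. All amplitudes are nonnegative, so
\[
\langle\Psi_0|\Psi\rangle\ge(1-m/u)(1-1/m)=1-O(d^{-1/4})\;.
\]

The receiver applies an isometry that extends $\ket{j+us}\mapsto\ket j_{B'}\ket{(j+s)\bmod(u-1)}$. On $\Psi_0$ this leaves $RB'$ maximally entangled. On $\Psi$, the state of $RB'$ therefore has an eigenvalue $1-O(d^{-1/4})$, so $H(RB')=O(d^{-1/4}\log d)$. By data processing and the triangle inequality for entropy,
\[
I_c\ge H(B')-H(RB')\ge\log u-2H(RB')=\tfrac12\log d-O(d^{-1/4}\log d)\;.\qedhere
\]
\end{proof}

\section{Minimal output entropy under convolution}
We now use the interval construction in the opposite direction, so that the result of the convolution is the entanglement-breaking channel.

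\begin{thm}[\bf Convolution can lower the minimal output entropy]\label{thm:moe}
Let $G$ be positive and invertible with $a\ne-1$, and put $k=\lceil\log d/(2\log\hgt(a))\rceil$. There is a one-qudit Pauli channel $\Lambda$ such that, for every $l\ge1$,
\[
\tfrac1lH_{\min}(\Lambda^{\ot l})\ge\tfrac12\log d-3k\;,\qquad H_{\min}(\Lambda\boxtimes\id)\le27k\;.
\]
Consequently $C(\Lambda)\le\frac12\log d+3k$, while $C(\Lambda\boxtimes\id)\ge\log d-27k$. One has $k\le2$ for all but at most $2\sqrt d$ values of $a$.
\end{thm}
\begin{proof}
Use \eqref{eq:km} with $c=a$. If $m=0$, take $\Lambda=\id$. Otherwise let $\pi$ be the map of Lemma~\ref{lem:pack} for $F_{a,m}$. Let $\psi$ be the uniform superposition over $A=\pi([m]^k)$, and put $\Lambda=\CP^{1/a}_{\psi,\psi}$. By Lemma~\ref{lem:P}, $\Lambda\boxtimes\id=\CP^1_{\psi,\psi}$.

By \eqref{eq:inj} and the choice of $\pi$, we have $|A|=m^k$, and $(y,s)\mapsto ay+s$ is injective on $A\times(A-A)$. Index the Kraus operators in \eqref{eq:P} by $e=x/a-y$ and $s=z-y$. For unit vectors $\xi,\zeta$, the Cauchy--Schwarz inequality gives
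\begin{align*}
\bra\xi\Lambda(\proj\zeta)\ket\xi
&=\frac1{|A|^2}\sum_e\sum_{s\in A-A}\Bigl|\sum_{y\in A\cap(A-s)}\zeta(ae+ay)\,\overline{\xi(ae+ay+s)}\Bigr|^2\\
&\le\frac1{|A|^2}\sum_e\Bigl(\sum_{y\in A}|\zeta(ae+ay)|^2\Bigr)\Bigl(\sum_{y\in A,\ s\in A-A}|\xi(ae+ay+s)|^2\Bigr)\\
&\le\frac1{|A|}\;.
\end{align*}
In the last step, injectivity bounds the second bracket by $1$. So every output has entropy at least $\log|A|$. The same argument applies to $A^l\subseteq\Z_d^l$, and \eqref{eq:km2} gives the first claim.

For the second claim, use $\psi$ as the input of $\CP^1_{\psi,\psi}$. This experiment is the packing of $k$ copies of one that is carried by $F_{a,m}$ and has output
\[
m^{-3/2}\sum_{x,y,z\in[m]}\ket{x-y+z}_B\,\ket{x-y,\,x-z}_E\;.
\]
In each register of this state, two labels agree modulo $d$, or modulo $4m$, only if they agree as integers. So we may compute $H(B)$ with labels in $\Z_{4m}$. The map of labels has determinant $1$, and shifting $B$ by $1$ with $E$ fixed amounts to shifting each of $x,y,z$ by $1$. The Fourier frequency of $B$ is thus the sum of the three independent frequencies of $x,y,z$. Each has entropy at most $9$ by Lemma~\ref{lem:fejer}. Hence $H(B)\le27$, and packing multiplies this by $k$.
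\end{proof}

\section{Conclusion and open problems}
The entropy inequality for channel convolution does not extend to the quantum capacity, the classical capacity, or the minimal output entropy. For an entanglement-breaking factor, the bound $\frac12n\log d$ that it implies for the quantum capacity is approached exactly when the height of the transmissivity diverges. The following questions remain.

(1) Can $Q(\Lambda\boxtimes\Lambda)>Q(\Lambda)$, or $H_{\min}(\Lambda\boxtimes\Lambda)<H_{\min}(\Lambda)$, hold for a discrete beam splitter?

(2) In Theorem~\ref{thm:env}, the distance from $\frac12$ lies between an inverse power of $h$ and $O(1/\log h)$. Proposition~\ref{prop:comb} realizes the first behavior. Does some family of couplings realize the second?

(3) Our examples have $d\ge5$ whenever the second factor is the identity. For $a=-1$, and in particular for qutrits, how large can $Q(\Lambda\boxtimes\Gamma)$ be if $\Lambda$ is entanglement breaking and $\Gamma$ is arbitrary?

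\section{Appendix}
\subsection{Heights}
\begin{lem}\label{lem:height}
Let $c\ne0$. Then $\hgt(1/c)=\hgt(c)\le\sqrt d$, and $\hgt(c)=1$ exactly for $c=\pm1$. At most $2T^2$ nonzero elements have height at most $T$. Finally, $\frac12\hgt(a)\le\hgt(r)\le2\hgt(a)$.
\end{lem}
\begin{proof}
There are more than $d$ pairs of integers $0\le u,v\le\sqrt d$, so two of them give the same value of $u-cv$. Their difference represents $c$, which proves $\hgt(c)\le\sqrt d$. An element of height at most $T$ has the form $\pm u/v$ with $1\le u,v\le T$. This gives the count, the case of height $1$, and the invariance under inversion. The involution $u/v\mapsto u/(u-v)$ exchanges $a$ and $r$, and at most doubles the height.
\end{proof}

\subsection{Fourier entropy of an interval}
\begin{lem}\label{lem:fejer}
Let $1\le\ell\le M$. Measure the uniform superposition of $\ell$ consecutive elements of $\Z_M$ in the Fourier basis. The outcome has entropy at most $\log(M/\ell)+7$.
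\end{lem}
\begin{proof}
Put $R=M/\ell\ge1$. For $|\nu|\le M/2$ one has $|\sin(\pi\nu/M)|\ge2|\nu|/M$. Summing a geometric series shows that the frequency $\nu$ has probability $P(\nu)\le R^{-1}\min\{1,R^2/(4\nu^2)\}$. Therefore
\[
\sum_\nu P(\nu)^{2/3}\le R^{-2/3}\Bigl(1+2\int_0^\infty\min\bigl\{1,(R/2\nu)^{4/3}\bigr\}\,d\nu\Bigr)=R^{-2/3}(1+4R)\le5R^{1/3}\;.
\]
The Shannon entropy is at most the R\'enyi entropy of order $2/3$, which is thus at most $\log R+3\log5<\log R+7$.
\end{proof}

\end{document}
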